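# Estimating Export-cutoff Contours with Noisy Fixed-cost Surrogates: Minimax Rates in a Regression-kink Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Egger and Wang (2025) estimate export cutoffs from a kink in profits whose location depends nonparametrically on a surrogate for fixed costs. This paper determines how accurately that contour can be estimated at a point when the surrogate has classical measurement error. The contour is increasing, and it and the design density have Hölder smoothness $s\ge2$. The kink size, the local slope of the contour and the local density are bounded away from zero. Suppose the error has a known characteristic function that decays at polynomial order $r$. For $r\le1$, the usual deconvolution rate is optimal. For $r>1$, the kink permits a strictly faster minimax rate $n^{-\alpha}$, where
$$\alpha=\min\Big\{\frac{s}{2s+3},\ \frac{s}{2s+r+3/2},\ \frac{s+1}{2s+2r+2}\Big\}.$$
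The upper and lower bounds match, apart from logarithms at two values of $r$. With Gaussian error no polynomial rate is possible. If sales are independent of fixed costs, however, the minimax rate under Gaussian error is $n^{-(s+1)/(2s+7)}$, and it is attained without knowing the error distribution.

## 1 Introduction

A firm enters a foreign market when its operating profits there cover a fixed cost. If this cost differs between firms, the size at which exporting starts to pay differs too. The single cutoff of Melitz (2003) then becomes a curve in the space of firm size and fixed costs.

Egger and Wang (2025) recover this curve from profit data. In their model, profits are piecewise linear in domestic sales, and the kink location is an unknown function of an accounting variable such as financial expenses. Under two derivatives, their kernel estimator converges at the pointwise rate $n^{-2/5}$.

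The accounting variable is introduced as a surrogate, but their model requires it to determine each firm's cutoff exactly. Financial expenses also move for reasons unrelated to market entry. With such noise, firms reporting the same value have different cutoffs, and average profits need not show a kink. This paper asks how far the nonparametric theory can be extended to this case.

The existing benchmark is discouraging. One can apply errors-in-variables regression to firms far from the contour and obtain the rates of Fan and Truong (1993). Under two derivatives, these are $n^{-2/9}$ for Laplace noise and logarithmic for Gaussian noise. They are optimal for general regression functions.

They are not optimal for an increasing contour with a nonvanishing kink. We derive the minimax exponent for every polynomial order of a known error distribution, and it has four regimes. For Laplace noise and two derivatives, the rate is $n^{-4/15}$. The gain arises because the slope of profits in sales reveals how many firms have crossed their cutoffs.

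We also identify what limits the gain. A slight dependence between sales and fixed costs can conceal a movement of the contour. Under Gaussian noise this rules out every polynomial rate, even if all regression coefficients are known. If sales and fixed costs are independent, the optimal rate under the same noise and two derivatives is $n^{-3/11}$.

Section 2 reviews earlier work. Sections 3 and 4 give the motivation and the model. Section 5 describes the estimator and the rates, and Section 6 concludes. Formal statements and proofs are in the Appendix.

## 2 Related Literature and Contribution

### 2.1 Selection into Exporting and Threshold Models

Structural trade models often treat firm-level entry costs as latent. Eaton, Kortum and Kramarz (2011), for example, draw entry shocks independently of efficiency. Egger and Wang (2025) instead tie cutoffs to observables, and report that productivity and fixed costs are positively correlated. Our results show that the choice between these two dependence assumptions has a large statistical effect.

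Hansen (2017) studies a kink at an unknown constant threshold. Lee and Wang (2023) study a jump along a nonparametric curve. Küchenhoff and Carroll (1997) and Chong et al. (2018) allow error in the running variable of a parametric threshold model. Goldenshluger, Tsybakov and Zeevi (2006) derive minimax rates for a single change point observed through a convolution. Here the threshold is a function, and the error affects its argument. We know of no earlier minimax analysis of this problem.

### 2.2 Nonparametric Estimation with Measurement Error

The closest results are those of Fan and Truong (1993) for regression and of Dattner, Goldenshluger and Juditsky (2011) for distribution functions. Schennach and Hu (2013) obtain identification without side information when the regression disturbance is fully independent. We impose only a conditional mean restriction on it.

Several of our tools are borrowed:

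- Deconvolution kernels and the heavy-tailed baseline for lower bounds come from Stefanski and Carroll (1990) and Fan (1991).
- One-step correction with sample splitting follows Bickel (1982). Trading one resolution against another resembles the hyperbolic truncation of Robins et al. (2008).
- Under independence, sales act as a special regressor (Lewbel, 2000), and we use an ordered-data average similar to that of Lewbel and Schennach (2007).
- That case also uses quantile matching (Matzkin, 2003) and inversion by rearrangement (Dette, Neumeyer and Pilz, 2006).

Our contribution is the set of rates, the least favorable distributions, and the estimators that attain the bounds.

## 3 Theoretical Motivation: Exporting with Latent Fixed Costs

Let $z_i$ be an unknown increasing transformation of firm $i$'s fixed export cost. The firm exports when its domestic sales $g_i$ exceed a cutoff $\gamma(z_i)$, which increases in $z_i$. Profits have slope $\beta_G$ in sales below the cutoff and $\beta_X$ above it. Write $\delta=\beta_X-\beta_G$ and $\zeta=\gamma^{-1}$.

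Suppose for the moment that $g_i$ and $z_i$ are independent. Then
$$\frac{d}{dg}\mathbb E[\pi_i\mid g_i=g]=\beta_G+\delta\,\mathbb P(z_i\le\zeta(g)).\tag{1}$$
This is the familiar link between marginal surplus and choice probabilities (McFadden, 1981). It gives the distribution of cutoffs without any measure of fixed costs. A surrogate is needed only to attach values of $z$ to the quantiles of that distribution.

With dependence, (1) gains a composition term, because larger firms have a different distribution of fixed costs. That term must be learned from the noisy surrogate.

## 4 From Theory to the Statistical Problem

We use the specification of Egger and Wang (2025), with a constant as the only additional regressor, and add a measurement equation:
$$\pi_i=\beta_C+\kappa\big(g_i-\gamma(z_i)\big)+u_i,\qquad m_i=z_i+\epsilon_i,\tag{2}$$
where $\kappa(y)=\beta_Gy+\delta\max\{y,0\}$ and $\mathbb E[u_i\mid g_i,z_i]=0$. The error $\epsilon_i$ is independent of $(\pi_i,g_i,z_i)$. Its characteristic function $\varphi$ decays like $|\xi|^{-r}$. An exact surrogate has $r=0$, Laplace noise has $r=2$, and centered gamma noise has $r$ equal to its shape parameter.

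We observe $n$ independent copies of $(\pi_i,g_i,m_i)$. The coefficients $\beta=(\beta_G,\beta_X,\beta_C)$, the contour $\gamma$ and the density $p$ of $(g_i,z_i)$ are unknown. Write $\mu(g,z)=\mathbb E[\pi_i\mid g_i=g,z_i=z]$. Sales lie in $\mathcal G=[-2,2]$, cutoffs lie in $[-1,1]$, and the target is $\gamma(0)$.

## 5 Nonparametric Contour Estimation with a Noisy Surrogate

### 5.1 Overview of the Estimator

Let $\mathcal Fv(\xi)=\int e^{i\xi z}v(z)\,dz$. For a Schwartz function $v$, define
$$v^\dagger(m)=\frac1{2\pi}\int e^{-i\xi m}\frac{\mathcal Fv(\xi)}{\varphi(-\xi)}\,d\xi,$$
so that $\mathbb E[v^\dagger(z+\epsilon_i)]=v(z)$. Write $v_h=h^{-1}v(\cdot/h)$, and fix three functions:

- $W$ is an even Schwartz kernel. Its transform $\mathcal FW$ equals one near zero and vanishes outside $[-1,1]$.
- $K$ is smooth and supported in $(-1,1)$. It integrates to one, and its moments of orders $1,\dots,\lceil s\rceil+2$ vanish.
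- $\Psi\ge0$ is smooth, supported in $(-1,1)$, and equal to one on $[-1/2,1/2]$.

Split the sample in halves. To save notation, let $n$ denote the size of each half.

**First step.** On $\mathcal G_-=[-2,-1]$ and on $\mathcal G_+=[1,2]$, the function $\mu(\cdot,z)$ is a line. The two lines have slopes $\beta_G$ and $\beta_X$ and meet at $(\gamma(z),\beta_C)$. Let $V(z)$ collect the ten integrals
$$\int_{\mathcal G_\pm}g^jp(g,z)\,dg\quad(j=0,1,2),\qquad \int_{\mathcal G_\pm}g^j\mu(g,z)p(g,z)\,dg\quad(j=0,1).$$
Solving the two least-squares problems and intersecting the lines gives $(\beta,\gamma(z))=\Gamma(V(z))$ for a known rational map $\Gamma$.

Let $Y_i$ collect the corresponding variables $g_i^j1[g_i\in\mathcal G_\pm]$ and $\pi_ig_i^j1[g_i\in\mathcal G_\pm]$. From the first half, with a bandwidth $b$, compute
$$\tilde V(z)=\frac1n\sum_iY_i\,[W_b(z-\cdot)]^\dagger(m_i).$$
Let $\tilde\gamma(z)$ be the last entry of $\Gamma(\tilde V(z))$, and let $\tilde\beta$ be the average of the other entries over $z\in[-1,1]$. Put $\tilde g=\tilde\gamma(0)$. If $r\le1$, take $b=n^{-1/(2s+2r+1)}$ and report $\hat\gamma=\tilde g$.

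**Second step.** If $r>1$, put $R=n^{-\alpha}$ and $b=R^{1/(s+1)}$, with $\alpha$ as in (5) below. Define
$$h_j=2^{-j}b,\qquad H_j=(nh_j^{2s+1})^{-1/(2r+1)},\qquad j=0,\dots,J,$$
where $J$ is the first index with $h_J\le R^{1/s}$. Let
$$\psi_0(g)=K_{h_0}(g-\tilde g),\qquad \psi_j(g)=(K_{h_j}-K_{h_{j-1}})(g-\tilde g)\quad(j\ge1).$$
Let $\tilde\mu$ be the profit function implied by $(\tilde\beta,\tilde\gamma)$, and put $U(g,z)=\Psi(z)\tilde\mu(g,z)$. From the second half, compute
$$\hat T=-\frac1n\sum_i\sum_{j=0}^J\psi_j'(g_i)\Big\{\pi_i\Psi^\dagger(m_i)-[W_{H_j}*U(g_i,\cdot)]^\dagger(m_i)\Big\}\tag{3}$$
and $\tilde p=n^{-1}\sum_iK_b(g_i-\tilde g)W_b^\dagger(m_i)$. The estimator is
$$\hat\gamma=\tilde g-\frac{\tilde\gamma'(0)}{\tilde\delta\,\tilde p}\,\hat T.\tag{4}$$
Here and below, an estimator is set to zero when its formula is undefined.

In (3), profits multiply only the fixed function $\Psi^\dagger$. All fine-scale deconvolution falls on the composition term. The bandwidths pair finer resolution in sales with coarser resolution in fixed costs.

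### 5.2 Summary of the Minimax Rates

The usual deconvolution exponent is $\alpha_0=s/(2s+2r+1)$. Set $\alpha=\alpha^\perp=\alpha_0$ for $r\le1$. For $r>1$, set
$$\alpha=\min\Big\{\frac{s}{2s+3},\frac{s}{2s+r+3/2},\frac{s+1}{2s+2r+2}\Big\},\qquad \alpha^\perp=\min\Big\{\frac s{2s+3},\frac{s+1}{2s+2\min(r,3)+1}\Big\}.\tag{5}$$
The minimax rate is $n^{-\alpha}$ in general and $n^{-\alpha^\perp}$ when $g_i$ and $z_i$ are independent. The binding term in $\alpha$ changes at $r=3/2$ and at
$$r_s=\frac{3(s+1)}{2(s-1)}.$$
At these two values, our upper bound has an additional logarithmic factor. Table 1 reports the case $s=2$ used by Egger and Wang (2025).

**Table 1. Minimax exponents for $s=2$.**

| Error | No kink | Kink | Kink and independence |
|---|---|---|---|
| $0\le r\le1$ | $2/(2r+5)$ | $2/(2r+5)$ | $2/(2r+5)$ |
| $1\le r\le3/2$ | $2/(2r+5)$ | $2/7$ | $2/7$ |
| $3/2\le r\le11/4$ | $2/(2r+5)$ | $4/(2r+11)$ | $2/7$ |
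| $11/4\le r\le3$ | $2/(2r+5)$ | $4/(2r+11)$ | $3/(2r+5)$ |
| $3\le r\le9/2$ | $2/(2r+5)$ | $4/(2r+11)$ | $3/11$ |
| $r\ge9/2$ | $2/(2r+5)$ | $3/(2r+6)$ | $3/11$ |
| Gaussian | no polynomial rate | no polynomial rate | $3/11$ |

At $r=0$, the table confirms that their rate $n^{-2/5}$ cannot be improved, as one expects from Stone (1980). For every $r>1$ we have $\alpha>\alpha_0$. This gain requires the kink, since the no-kink lower bound holds even with an increasing contour, independence and known coefficients.

### 5.3 Extension: Unknown Error Distribution

Suppose that $g_i$ and $z_i$ are independent and that $\epsilon_i$ has mean zero. Put $A_0(g)=\mathbb E[\pi_i\mid g_i=g]$ and $A_1(g)=\mathbb E[\pi_im_i\mid g_i=g]$. The argument behind (1) gives
$$A_1''(g)=\zeta(g)A_0''(g).$$
The ratio of the two curvatures is the mean surrogate among marginal exporters, in analogy with local instrumental variables (Heckman and Vytlacil, 1999). The error distribution does not appear.

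To reach the optimal rate, we use the fact that $A_1'$ has two more derivatives as a function of $A_0'$ than it has as a function of $g$. The proof of Theorem 3 gives the construction.

## 6 Conclusions

Under our regularity conditions, an increasing cutoff contour can be estimated faster than a general regression function from a noisy surrogate exactly when $r>1$. For very smooth noise, the decisive issue is whether productivity and fixed costs may be dependent.

The results are pointwise and take $s$ as known. We have not determined the logarithmic factors at $r\in\{3/2,r_s\}$, or the exact subpolynomial rate under Gaussian noise and dependence. The lower bounds use the freedom in the distribution of $u_i$ that the conditional mean model allows. A fully independent disturbance would define a different problem.

## Appendix A. Details of the Minimax Results

Fix $s\ge2$ and let $\ell=\lceil s\rceil-1$. The $C^s$ norm bounds all derivatives up to order $\ell$, together with the $(s-\ell)$-Hölder constants of those of order $\ell$. Write $\langle\xi\rangle=(1+\xi^2)^{1/2}$.

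**Assumption 1 (Model).** Model (2) holds, and:

1. $\mathbb E[\pi_i^2\mid g_i,z_i]\le L$, $|\beta|\le L$ and $|\delta|\ge1/L$.
2. $\gamma:\mathbb R\to[-1,1]$ is nondecreasing, $\|\gamma\|_{C^s}\le L$, and $\gamma'\ge1/L$ on $[-1,1]$. Also $\gamma(-1)\le-1/2$, $|\gamma(0)|\le1/4$ and $\gamma(1)\ge1/2$.
3. The density $p$ on $\mathcal G\times\mathbb R$ satisfies $\|p\|_{C^s}\le L$, and $p\ge1/L$ on $\mathcal G\times[-1,1]$. Also $\mathbb E z_i^2\le L$.

The last part of Assumption 1.2 makes the target an interior point of a known range on which the contour is invertible. Let $\mathcal P$ be the class defined by Assumption 1, and let $\mathcal P^\perp$ be the subclass in which $g_i$ and $z_i$ are independent.

**Assumption 2 (Measurement error).**

1. $\epsilon_i$ is independent of $(\pi_i,g_i,z_i)$, with mean zero and variance at most $L$.
2. $|\varphi(\xi)|\ge c\langle\xi\rangle^{-r}$ for some $c>0$ and all $\xi$.
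3. $|\varphi^{(j)}(\xi)|\le C\langle\xi\rangle^{-r}$ for $j=0,1,2$, some $C$ and all $\xi$.

Assumption 2.2 is used only for upper bounds, and Assumption 2.3 only for lower bounds. They correspond to conditions (E1) and (E3) of Dattner et al. (2011).

**Theorem 1.** *Let Assumptions 2.1 and 2.3 hold for some $r\ge0$. Fix $\beta$ with $\delta\ne0$, and let $L$ exceed a constant depending only on $(s,\beta)$. There is $c>0$ such that, for all large $n$,*
$$\inf_{\hat\gamma}\sup_{P\in\mathcal P}P\big(|\hat\gamma-\gamma(0)|\ge cn^{-\alpha}\big)\ge\frac14 .$$
*The same holds with $(\mathcal P^\perp,\alpha^\perp)$ in place of $(\mathcal P,\alpha)$. Both bounds remain valid when $\beta$ and the error distribution are known. If instead $\beta_G=\beta_X\ne0$ and the condition on $\delta$ is dropped, both hold with exponent $\alpha_0$.*

**Theorem 2.** *Under Assumptions 2.1 and 2.2, with $\varphi$ known, the estimator of Section 5.1 satisfies $\hat\gamma-\gamma(0)=O_p(l_nn^{-\alpha})$ uniformly over $\mathcal P$. Here $l_n=\sqrt{\log n}$ if $r=3/2$, $l_n=\log n$ if $r=r_s$, and $l_n=1$ otherwise.*

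**Theorem 3.** *(i) There is an estimator depending only on $(s,L)$ such that, for every error distribution satisfying Assumption 2.1,*
$$\sup_{P\in\mathcal P^\perp}\mathbb E|\hat\gamma-\gamma(0)|\le C(s,L)\,n^{-(s+1)/(2s+7)}.$$
*(ii) Under Assumptions 2.1 and 2.2, with $\varphi$ known, there is an estimator with error $O_p(n^{-\alpha^\perp})$ uniformly over $\mathcal P^\perp$.*

Nondegenerate Gaussian noise satisfies Assumption 2.3 for every $r$. As $r\to\infty$ we have $\alpha\to0$, while $\alpha^\perp=(s+1)/(2s+7)$ for all $r\ge3$. Theorems 1 and 3(i) therefore give the following.

**Corollary 1.** *Let the error be nondegenerate centered Gaussian, and let $L$ be large enough. No estimator attains a polynomial rate uniformly over $\mathcal P$. The minimax rate over $\mathcal P^\perp$ is $n^{-(s+1)/(2s+7)}$, whether or not the error distribution is known.*

## Appendix B. Proofs

Throughout, $n$ is large, and $\lesssim$ hides constants that do not depend on $n$ or on the member of the class. Write $\|v\|_{(t)}^2=\int\langle\xi\rangle^{2t}|\mathcal Fv(\xi)|^2d\xi$. For functions of $(g,z)$, convolutions, Fourier transforms and the norms $\|\cdot\|_{(t)}$ and $\|\cdot\|_1$ act on $z$.

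### Proof of Theorem 1

Since $\beta$ is known, we may subtract $\beta_C$ from profits and take $\beta_C=0$.

*Baseline.* Let $\gamma_0$ take values in $[-1,1]$, with $\gamma_0'>0$ and $\gamma_0(z)=z$ on $[-1/2,1/2]$. Let $p_0(g,z)$ be a density that does not depend on $g$, equals a constant $p_*$ for $|z|\le1$, and satisfies $p_0\asymp\langle z\rangle^{-4}$. Take both functions smooth with bounded derivatives. In every distribution below, $\pi_i$ takes the two values $\pm\bar\pi$, where $\bar\pi=6(|\beta_G|+|\beta_X|)$, and has conditional mean $\mu$. Note that $|\mu|\le\bar\pi/2$. Choose $L$ so that the baseline satisfies Assumption 1 with $L/2$.

For an alternative $(\gamma_1,p_1)$ that agrees with the baseline when $|z|\ge1/2$, put $q=p_1-p_0$ and $D=\mu_1p_1-\mu_0p_0$. By Lemma 1(i) below, the laws of one observation satisfy
$$\chi^2(P_1,P_0)\lesssim\int_{\mathcal G}\big(\|q(g,\cdot)\|_{(-r)}^2+\|D(g,\cdot)\|_{(-r)}^2\big)\,dg.\tag{6}$$
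Suppose that $n\chi^2(P_1,P_0)\le\log2$. The $n$-fold products then have $\chi^2$ divergence at most one, and so total variation distance at most $1/2$. Under one of them, any estimator errs by at least $|\gamma_1(0)|/2$ with probability at least $1/4$. It remains to construct alternatives.

Fix an integer $N\ge\max(r,3)$. Let $w$ be smooth and supported in $(-1,1)$, with $w(0)=1$ and vanishing moments of orders $0,\dots,N$. Put
$$\Delta(z)=a\,w(z/h),\qquad 0<a\le c_0h^s,$$
where $h\to0$ and $c_0$ is a sufficiently small constant. The map $z\mapsto z+\Delta(z)$ is increasing and sends $[-h,h]$ onto itself. Its inverse is
$$z\mapsto z+a\,\omega(z/h),\qquad \omega=-w\circ\big(\mathrm{id}+(a/h)w\big)^{-1}.\tag{7}$$
The function $\omega$ is supported in $(-1,1)$, each of its derivatives is bounded uniformly in $n$, and $\omega(0)\to-1$.

*Construction 1: moving the contour.* Take $\gamma_1=\gamma_0+\Delta$, $p_1=p_0$ and $a=c_0h^s$. This distribution is in $\mathcal P^\perp$, and $D$ equals
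$$D_0(g,z)=p_*\big[\kappa(g-\gamma_1(z))-\kappa(g-\gamma_0(z))\big].$$
It is $O(a)$ and supported in $|z|\le h$. For $|g|\ge h$ it is a constant multiple of $\Delta$, so Lemma 1(ii) gives $\|D_0\|_{(-r)}^2\lesssim a^2h^{2r+1}$.

For $|g|<h$, let $r'=\min(r,1)$. On $|\xi|\le1/h$, use $|\mathcal FD_0|\lesssim ah$ and $\langle\xi\rangle^{-2r}\lesssim h^{2r'-2}\langle\xi\rangle^{-2}$. On $|\xi|>1/h$, use Plancherel's identity. Together these give $\|D_0\|^2_{(-r)}\lesssim a^2h^{2r'}$.

Hence $\chi^2\lesssim c_0^2h^{2s+2r'+1}$. Taking $h=n^{-1/(2s+2r'+1)}$ gives the exponent $s/(2s+2r'+1)$ for both classes. If $\delta=0$, then $D_0$ is a multiple of $\Delta$ for every $g$, and the exponent is $\alpha_0$.

*Construction 2: hiding the movement through dependence.* Let $r>3/2$ and $h\le H\le\sqrt h$. Take $a=c_0h^{s-1}H^2$ and keep $\gamma_1=\gamma_0+\Delta$. We choose $q$ so that $q$ and $D$ both have vanishing moments in $z$ for every $g$.

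For $0\le j\le N$, put $\nu_j(g)=\int z^jD_0(g,z)\,dz$. This vanishes for $|g|\ge h$. Differentiating and using (7) gives
$$\nu_j'(g)=\frac{p_*\delta}{j+1}\Big[\big(g+a\omega(g/h)\big)^{j+1}-g^{j+1}\Big].$$
Thus $|\nu_j^{(l)}|\lesssim ah^{j+1-l}$ for each $l\ge0$. Define
$$\lambda_0=0,\qquad\lambda_{j+1}(g)=g\lambda_j(g)+\nu_j(g)/\delta\quad(0\le j\le N).$$
By induction, $\lambda_j$ is supported in $[-h,h]$ and $|\lambda_j^{(l)}|\lesssim ah^{j-l}$.

Choose smooth $\sigma_j^+$ supported in $(2,3)$ and $\sigma_j^-$ supported in $(-3,-2)$, with $\int x^k\sigma_j^\pm(x)\,dx=1[j=k]$ for $0\le j,k\le N+1$. Set
$$q(g,z)=\sum_{j=1}^{N+1}\lambda_j(g)H^{-j-1}\big[\sigma_j^-(z/H)-\sigma_j^+(z/H)\big].$$
Then
$$\int_{z<0}z^kq\,dz=\lambda_k=-\int_{z>0}z^kq\,dz\qquad(0\le k\le N+1).$$
We have $|q|\lesssim ah/H^2$, and each derivative costs at most a factor $1/h$. Hence $\|q\|_{C^s}\lesssim ah^{1-s}H^{-2}=c_0$. So $p_1=p_0+q$ is a density, and the alternative belongs to $\mathcal P$.

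On the support of $q$ we have $|g|\le h<|z|\le1/2$. There $\mu_1=(\beta_G+\delta1[z<0])(g-z)$. Since $D=D_0+\mu_1q$,
$$\int z^kD\,dz=\nu_k+\delta(g\lambda_k-\lambda_{k+1})=0\qquad(0\le k\le N).$$
For $|g|<h$, both $q$ and $D$ are supported in $|z|\le3H$ and have $L^1$ norm $O(ah/H)$. For $|g|\ge h$, the bound from Construction 1 applies. By (6) and Lemma 1(ii),
$$\chi^2\lesssim h\,(ah/H)^2H^{2r-1}+a^2h^{2r+1}\lesssim a^2h^3H^{2r-3}.$$
With $H=\sqrt h$, we have $a=c_0h^s$ and $\chi^2\lesssim c_0^2h^{2s+r+3/2}$. With $H=h$, we have $a=c_0h^{s+1}$ and $\chi^2\lesssim c_0^2h^{2s+2r+2}$. Setting the power of $h$ in each $\chi^2$ bound equal to $1/n$ gives the second and third terms of $\alpha$. For $1<r\le3/2$ the first term is the minimum, so the bound over $\mathcal P$ is complete.

*Construction 3: relabeling fixed costs.* Let $r>1$, $r'=\min(r,3)$ and $a=c_0h^{s+1}$. Draw $(\pi,g,z)$ from the baseline and replace $z$ by $z+\Delta(z)$. By (7),
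$$\gamma_1-\gamma_0=a\,\omega(z/h),\qquad q=p_*(a/h)\,\omega'(z/h).$$
The alternative is therefore in $\mathcal P^\perp$, and $|\gamma_1(0)|\ge a/2$. Since $\|q\|_1+\|D\|_1\lesssim a$, the frequencies $|\xi|>1/h$ contribute $O(a^2h^{2r'-1})$ to (6).

Let $y(z)=1$ in the case of $q$, and $y(z)=\kappa(g-z)$ in the case of $D$. The relevant Fourier transform is
$$p_*\int y(z)e^{i\xi z}\big(e^{i\xi\Delta(z)}-1\big)dz=ip_*\xi\,\mathcal F(y\Delta)(\xi)+O(\xi^2a^2h).$$
If $y$ is affine on $[-h,h]$, the moments of $y\Delta$ of orders $0,1,2$ vanish, so $|\mathcal F(y\Delta)|\lesssim ah|h\xi|^3$. Otherwise $|g|<h$ and $|y|\lesssim h$ on $[-h,h]$, so $|\mathcal F(y\Delta)|\lesssim ah^2$.

Integrate the squared transform against $\langle\xi\rangle^{-6}$ over $|\xi|\le1/h$, and then over $g$. Each of the two cases contributes $O(a^2h^5)$, and the remainder contributes $O(a^4h^2)=O(a^2h^5)$. On this frequency range $\langle\xi\rangle^{-2r}\lesssim h^{2r'-6}\langle\xi\rangle^{-6}$. Therefore
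$$\chi^2\lesssim a^2h^{2r'-1}=c_0^2h^{2s+2r'+1}.$$
Taking $h=n^{-1/(2s+2r'+1)}$ gives the second term of $\alpha^\perp$. ∎

**Lemma 1.** *(i) Inequality (6) holds. (ii) Let $t\le1$ and $N\ge r$. Suppose that $v$ is supported in $[-3t,3t]$ and that its moments of orders $0,\dots,N$ vanish. Then $\|v\|_{(-r)}^2\lesssim t^{2r+1}\|v\|_\infty^2$. If $r>1/2$, then also $\|v\|_{(-r)}^2\lesssim t^{2r-1}\|v\|_1^2$.*

*Proof.* (i) The observed density at $(\pm\bar\pi,g,m)$ is $\frac12\mathbb E[(p\pm\mu p/\bar\pi)(g,m-\epsilon)]$. At the baseline it is at least $\frac14\mathbb Ep_0(g,m-\epsilon)\gtrsim\langle m\rangle^{-4}$. For $v$ supported in $[-1/2,1/2]$, Plancherel's identity and Assumption 2.3 give
$$\int\langle m\rangle^4|\mathbb Ev(m-\epsilon)|^2dm\lesssim\sum_{j\le2}\|(\varphi\,\mathcal Fv)^{(j)}\|_2^2\lesssim\sum_{j\le2}\|z^jv\|^2_{(-r)}\lesssim\|v\|_{(-r)}^2 .$$
The last step holds because $z^jv=(z^j\Psi)v$, and multiplication by a smooth compactly supported function is bounded on every Sobolev space. Apply this to $q$ and $D$.

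(ii) Expanding $e^{i\xi z}$ gives $|\mathcal Fv(\xi)|\lesssim\|v\|_1\min\{1,|t\xi|^{N+1}\}$. The range $|\xi|\le1/t$ thus contributes $O(t^{2r-1}\|v\|_1^2)$. The remaining range contributes the same amount if $r>1/2$, and $O(t^{2r}\|v\|_2^2)$ in every case. ∎

### Proof of Theorem 2

For $Y\in\{1,\pi\}$ we have $\mathbb E[Y^2\mid g,z]\,p\lesssim1$. Independence of $\epsilon$, Plancherel's identity and Assumption 2.2 therefore give
$$\mathbb E[Yv^\dagger(g,m)]=\mathbb E[Yv(g,z)],\qquad \mathbb E[Y^2v^\dagger(g,m)^2]\lesssim\int_{\mathcal G}\|v(g,\cdot)\|_{(r)}^2\,dg.\tag{8}$$
The function $V$ is bounded in $C^s$. The denominators of $\Gamma$ are two Gram determinants and the difference of the two slopes. By Assumption 1, they are bounded away from zero on a neighborhood of $V([-1,1])$ of fixed radius. So $\Gamma$ has bounded derivatives there.

By (8), $\mathbb E|\tilde V(0)-V(0)|^2\lesssim b^{2s}+(nb^{2r+1})^{-1}$. This proves the theorem for $r\le1$.

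Now let $r>1$. Since $h_J\asymp R^{1/s}$, the three terms of $\alpha$ yield
$$nh_J^{2s+3}\gtrsim1,\qquad nh_J^{2s+r+3/2}\gtrsim1,\qquad nb^{2s+2r+2}\ge1.\tag{9}$$
In particular, $H_0\le b$ and $H_j\le H_J\lesssim\sqrt{h_J}$. Put $t_j=h_j^{s-1}H_j^2$. This sequence is geometric in $j$, with ratio one only when $r=r_s$. Both of its endpoints are $O(R)$. Hence
$$\sum_jt_j\lesssim R\quad(r\ne r_s),\qquad \sum_jt_j\lesssim R\log n\quad(r=r_s).\tag{10}$$

Condition on the first half of the sample. By Lemma 2 below, we may work on an event of probability arbitrarily close to one on which, with norms taken over $[-1,1]$,
$$\|\tilde\gamma-\gamma\|_\infty\lesssim b^s,\quad\|\tilde\gamma'-\gamma'\|_\infty\lesssim b,\quad\|\tilde\gamma\|_{C^s}\lesssim1,\quad \|\tilde\gamma-\gamma\|_*+|\tilde\beta-\beta|\lesssim R.\tag{11}$$
Here $\|f\|_*=\sup_{|z|\le1}|\int_0^zf|$. On this event $\tilde\gamma'\gtrsim1$, and $\tilde\zeta=\tilde\gamma^{-1}$ is bounded in $C^s$ on a fixed neighborhood of $\tilde g$.

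By (8) and telescoping, $\mathbb E\hat T=T-\sum_j\mathcal B_j$, where
$$T=-\iint K_{h_J}'(g-\tilde g)\,\Psi\,(\mu-\tilde\mu)\,p\,dz\,dg,\qquad \mathcal B_j=\iint\psi_j'\,(U-W_{H_j}*U)\,p\,dz\,dg.$$

*Step 1: the main term.* Integration by parts gives $T=\int K_{h_J}(g-\tilde g)S(g)\,dg$, with $S(g)=\partial_g\int\Psi(\mu-\tilde\mu)p\,dz$. Replacing $\tilde\beta$ by $\beta$ changes $S$ by $O(R)$. For $|g-\tilde g|\le h_J$, we obtain
$$S(g)=\delta\int_{\tilde\zeta(g)}^{\zeta(g)}p\,dz+\int\Psi\big[\kappa(g-\gamma)-\kappa(g-\tilde\gamma)\big]\partial_gp\,dz+O(R).$$
The limits of the first integral are $O(b)$ and differ by $O(b^s)$. The first term is thus $\delta\,p(\gamma(0),0)(\zeta-\tilde\zeta)(g)+O(b^{s+1})$.

Outside the interval between those limits, the bracket equals $\kappa'(g-\gamma)(\tilde\gamma-\gamma)$. Inside it, both expressions are $O(b^s)$. Since $s\ge2$, the function $\Psi\kappa'(g-\gamma)\partial_gp$ has bounded variation in $z$. Integration by parts bounds the second term by $O(\|\tilde\gamma-\gamma\|_*+b^{2s})=O(R)$.

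Finally, $\tilde\zeta(\tilde g)=0$, so kernel smoothing of $\zeta-\tilde\zeta$ returns $\zeta(\tilde g)+O(h_J^s)$. Expanding $\zeta$ at $\gamma(0)$ yields
$$T=\frac{\delta\,p(\gamma(0),0)}{\gamma'(0)}\,\big(\tilde g-\gamma(0)\big)+O(R).\tag{12}$$

*Step 2: the composition bias.* The function $U(g,\cdot)$ is compactly supported and has at most one kink. Its second derivative $U_{zz}$ is a measure of bounded total variation. Let
$$\Omega(x)=\max\{x,0\}-\int\max\{x-y,0\}W(y)\,dy .$$
This function is bounded and rapidly decreasing. Its transform $(\mathcal FW-1)/\xi^2$ vanishes near zero, so all its moments vanish. Moreover, $U-W_H*U=H^2\,\Omega_H*U_{zz}$. Since $p(g,\cdot)$ is bounded in $C^s$, it follows that
$$\|U-W_H*U\|_1\lesssim H^2,\qquad\Big|\int(U-W_H*U)\,p\,dz\Big|\lesssim H^{s+2}.\tag{13}$$
In particular, $|\mathcal B_0|\lesssim H_0^{s+2}/b\le R$.

For $j\ge1$, write $h=h_j$ and $H=H_j$. The function $\psi_j'$ is supported in $|g-\tilde g|\le2h$, has $L^1$ norm $O(1/h)$, and annihilates polynomials of degree at most $\ell+2$. Expand
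$$p(g,z)=\sum_{l=0}^{\ell}(g-\tilde g)^lc_l(z)+O(|g-\tilde g|^s),\qquad\|c_l\|_{C^{s-l}}\lesssim1.$$
By (13), the remainder contributes $O(h^{s-1}H^2)$ to $\mathcal B_j$. The $l$-th term contributes $\int\psi_j'(g)(g-\tilde g)^lS_l(g)\,dg$, where
$$S_l(g)=\int U(g,z)d_l(z)\,dz,\qquad d_l=c_l-W_H*c_l .$$
Differentiation gives
$$S_l'(g)=\text{constant}+\tilde\delta\int_{-1}^{\tilde\zeta(g)}\Psi d_l\,dz.$$

For $l\ge1$, this shows that $S_l$ is bounded in $C^{s-l+2}$. So $(g-\tilde g)^lS_l$ is a polynomial of degree at most $\ell+2$ plus $O(h^{s+2})$, and it contributes $O(h^{s+1})$.

For $l=0$, write $d_0=\int W(y)[c_0-c_0(\cdot-Hy)]\,dy$. Then $\|d_0\|_{C^{s-1}}\lesssim H\|c_0'\|_{C^{s-1}}\lesssim H$. So $S_0$ is a polynomial of degree at most $\ell+1$ plus $O(Hh^{s+1})$, and it contributes $O(Hh^s)$.

Since $Hh^s\le h^{s+1}+h^{s-1}H^2$ and $\sum_jh_j^{s+1}\lesssim R$, we conclude that
$$\sum_j|\mathcal B_j|\lesssim R+\sum_jt_j.\tag{14}$$

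*Step 3: the variance.* The bound on $U_{zz}$ gives $|\mathcal FU|\lesssim\langle\xi\rangle^{-2}$. By (8), the $j$-th term of (3) has variance at most a constant times
$$\frac1{nh_j^3}\int_{|\xi|\le1/H_j}\langle\xi\rangle^{2r-4}\,d\xi .$$
If $r<3/2$, the standard deviations sum to $O((nh_J^3)^{-1/2})$, which is $O(R)$ by (9). If $r=3/2$, there is an additional factor $\sqrt{\log n}$. If $r>3/2$, the display is of order $H_j^{3-2r}/(nh_j^3)=t_j^2$, and the standard deviations sum to $O(\sum_jt_j)$.

Together with (10) and (14), this gives $\hat T=T+O_p(l_nR)$.

*Step 4: the correction.* By (8) and (9), $\tilde p$ has variance $O(b^{2s})$. Its mean is $p(\gamma(0),0)+O(b)$. With (11), the multiplier in (4) therefore equals the reciprocal of the coefficient in (12) up to $O_p(b)$. Hence
$$\hat\gamma-\gamma(0)=O_p(b)\,\big(\tilde g-\gamma(0)\big)+O_p(l_nR)=O_p(l_nR).\qquad∎$$

**Lemma 2.** *If $r>1$, the bounds (11) hold in probability, uniformly over $\mathcal P$.*

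*Proof.* Let $Z=\tilde V-\mathbb E\tilde V$ and $Z^{(-1)}(z)=\int_0^zZ$. For $|z|\le1$ and each fixed integer $l\ge-1$, (8) and (9) give
$$\mathbb E|Z^{(l)}(z)|^2\lesssim n^{-1}b^{-2r-2l-1}\le b^{2s+1-2l}.$$
For $l=-1$ this uses $r>1/2$ and the fact that the indicator of a subinterval of $[-1,1]$ has transform $O(\langle\xi\rangle^{-1})$.

On $[-1,1]$ we have $\sup f^2\lesssim b^{-1}\int f^2+b\int f'^2$. Hence $\|Z^{(l)}\|_\infty=O_p(b^{s-l})$. Interpolating between $l=\ell$ and $l=\ell+1$ gives $\|Z\|_{C^s}=O_p(1)$.

The bias $W_b*V-V$ is bounded in $C^s$. Apply the usual kernel bias bound to a primitive of $V$, to $V$, and to $V'$. This gives the orders $b^{s+1}$, $b^s$ and $b^{s-1}$, respectively. Smoothness of $\Gamma$ now yields the first three bounds in (11).

For the fourth, we have $\|\tilde V-V\|_*=O_p(b^{s+1})$ and
$$\Gamma(\tilde V)-\Gamma(V)=\Gamma'(V)(\tilde V-V)+O_p(b^{2s}).$$
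Since $\Gamma'(V(z))$ is Lipschitz in $z$, integration by parts gives $\|\Gamma(\tilde V)-\Gamma(V)\|_*=O_p(R)$. This bounds both $\|\tilde\gamma-\gamma\|_*$ and the error of the average $\tilde\beta$. ∎

### Proof of Theorem 3

Let $F$ and $\rho$ be the distribution function and density of $z_i$. Then $\rho$ is bounded in $C^s$ and bounded below on $[-1,1]$. The density of $g_i$ is bounded below on $\mathcal G$. We use three preliminary facts.

*Linear functionals.* Suppose $A(g)=\mathbb E[Y\mid g]$ is Lipschitz and $\mathbb E[Y^2\mid g]\lesssim1$. Let $\hat A(g)$ be the value $Y_i$ at the sample point $g_i$ nearest to $g$. Then, for nonrandom $v$,
$$\mathbb E\Big(\int v\,(\hat A-A)\,dg\Big)^2\lesssim\frac1n\int v^2\,dg.\tag{15}$$
To see this, let $I(g)$ be the length of the nearest-neighbor cell containing $g$. Given the $g_i$, the Cauchy–Schwarz inequality bounds both the variance and the squared bias by a constant times $\int v^2I$. The cell lies between the second sample point on each side of $g$, or the endpoint of $\mathcal G$ if there is none. So $\mathbb EI(g)\lesssim1/n$.

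If $A'$ is bounded in $C^s$ near $g$, apply (15) with $v=-K_t'(\cdot-g)$ and $t=n^{-1/(2s+3)}$. This estimates $A'(g)$ with root mean squared error (RMSE) $O(n^{-s/(2s+3)})$.

*Slopes.* Let $Y=\pi v(m)$ and $\bar v(z)=\mathbb Ev(z+\epsilon)$. By independence and monotonicity, for $|g|<1/2$,
$$A'(g)=\beta_G\,\mathbb E\bar v(z_i)+\delta\int_{-\infty}^{\zeta(g)}\bar v\rho\,dz.\tag{16}$$
We use $v(m)=1$, $m$ and $\Psi^\dagger(m)$, and call the regressions $A_0$, $A_1$ and $A_\Psi$. Each satisfies the conditions of (15).

*Inversion.* Suppose a statistic $\hat\Xi(\tau)$, defined for $|\tau|\le1/3$, fails to have the sign of $\tau-\gamma(0)$ with probability
$$O\big(R+\min\{1,\ R^2/(\tau-\gamma(0))^2\}\big).\tag{17}$$
Set $\hat\gamma=-1/3+\mathrm{Leb}\{\tau:\hat\Xi(\tau)<0\}$. Its error is at most the measure of the set on which the sign is wrong. Integrating (17) gives $\mathbb E|\hat\gamma-\gamma(0)|\lesssim R$.

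*Part (i).* Put $h=n^{-1/(2s+7)}$ and $R=h^{s+1}$. Fix $|\tau|\le1/3$ and let $X(g)=A_0'(g)-A_0'(\tau)$. By (16), $X$ is bounded in $C^s$ and $|X'|\gtrsim1$ on $(-1/2,1/2)$. Also,
$$A_1'(g)-A_1'(\tau)=\Lambda(X(g)),\qquad\Lambda(x)=\int_0^xF^{-1}\big(F(\zeta(\tau))+y/\delta\big)\,dy.$$
The function $\Lambda$ is bounded in $C^{s+2}$ on the range of $X$, and $\Lambda'(0)=\zeta(\tau)$.

For $k\ge3$, the power $X^k$ is a polynomial divisible by $(g-\tau)^3$, plus $O(|g-\tau|^{s+2})$. A Taylor expansion of $\Lambda$ therefore gives
$$A_1'(g)=A_1'(\tau)+\zeta(\tau)X+\Lambda''(0)X^2/2+Q(g)+O(|g-\tau|^{s+2}),\tag{18}$$
where $Q$ has degree at most $\ell+2$ and is divisible by $(g-\tau)^3$.

For $k=1,2$, define $\mathcal D_kf=(-1)^k\int K_h^{(k)}(g-\tau)f(g)\,dg$. These functionals annihilate constants and $Q$. Put
$$y_k=\mathcal D_kA_1',\qquad M_{k1}=\mathcal D_kX,\qquad M_{k2}=\mathcal D_k(X^2/2),\qquad\theta=(\zeta(\tau),\Lambda''(0))'.$$
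By (18), $y_k-(M\theta)_k=O(Rh^{1-k})$. Since $X(\tau)=0$ and $X'$ is Lipschitz,
$$M=\begin{pmatrix}X'(\tau)+O(h)&O(h)\\O(1)&X'(\tau)^2+O(h)\end{pmatrix}.$$

Every entry in row $k$ of $(y,M)$ can be estimated with RMSE $O(Rh^{1-k})$:

- Up to sign, $y_k$ and $M_{k1}$ are integrals of $A_1$ and $A_0$ against $K_h^{(k+1)}(\cdot-\tau)$. By (15), the RMSE is of order $(nh^{2k+3})^{-1/2}=Rh^{1-k}$.
- For $M_{k2}$, estimate $X(g)$ pointwise on $|g-\tau|\le h$. The RMSE is $O(n^{-s/(2s+3)})$, which is $O(R)$ since $s\ge2$. Truncate the estimate to $[-Ch,Ch]$, where $C=C(s,L)$ bounds $|X'|$. Its square then estimates $X^2$ with RMSE $O(hR)$. Minkowski's inequality gives the claim.

Let $\mathcal E$ be the sum of the absolute errors in the first row plus $h$ times that in the second. Then $\mathbb E\mathcal E^2\lesssim R^2$. Let $\hat\Xi(\tau)$ be the first entry of $\hat M^{-1}\hat y$.

If $\mathcal E\le ch$ for a small constant $c$, then $\hat M$ is invertible and the first row of $\hat M^{-1}$ is $(O(1),O(h))$. Moreover, $(\hat y-\hat M\theta)_k=O((\mathcal E+R)h^{1-k})$. Hence
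$$|\hat\Xi(\tau)-\zeta(\tau)|\lesssim\mathcal E+R .$$
The event $\mathcal E>ch$ has probability $O(R^2/h^2)=O(R)$. The value $\zeta(\tau)$ has the sign of $\tau-\gamma(0)$ and modulus at least $|\tau-\gamma(0)|/L$. Chebyshev's inequality now gives (17). The construction does not use the error distribution.

*Part (ii).* Theorem 2 covers $r\le1$, and part (i) covers $r\ge3$. For $1<r<3$, put $R=n^{-\alpha^\perp}$, $v_-=\Psi\,1[z\le0]$ and $v_+=\Psi\,1[z>0]$. By (16),
$$\Xi(\tau):=\frac{A_\Psi'(\tau)-\beta_X\,\mathbb Ev_-(z_i)-\beta_G\,\mathbb Ev_+(z_i)}{\delta}=\int_0^{\zeta(\tau)}\Psi\rho\,dz.$$
This has the sign of $\tau-\gamma(0)$, and $|\Xi(\tau)|\gtrsim|\tau-\gamma(0)|$. Its ingredients are estimated as follows.

- $A_\Psi'$ is bounded in $C^s$ on $(-1/2,1/2)$, so $A_\Psi'(\tau)$ is estimated with RMSE $O(n^{-s/(2s+3)})$.
- $\beta_G$ and $\beta_X$ are the slopes of $A_0$ on $\mathcal G_-$ and $\mathcal G_+$. By (15), they are estimated with RMSE $O(n^{-1/2})$.
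- $\mathbb Ev_\pm(z_i)$ is estimated by the sample mean of $(W_H*v_\pm)^\dagger(m_i)$. By (8), the variance is $O(H^{1-2r}/n)$. Since $v_\pm$ has bounded variation, the bias is $O(\|W_H*F-F\|_\infty)=O(H^{s+1})$. With $H=n^{-1/(2s+2r+1)}$, the RMSE is $O(n^{-(s+1)/(2s+2r+1)})$.

The sum $\mathcal E$ of the absolute errors thus satisfies $\mathbb E\mathcal E^2\lesssim R^2$. When $\mathcal E$ is below a small constant, the plug-in estimate satisfies $|\hat\Xi(\tau)-\Xi(\tau)|\lesssim\mathcal E$. Chebyshev's inequality again gives (17). ∎
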